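# An Inverse-Cube Law for Game Trees: Last-iterate Convergence of Local BNN Dynamics in Zero-sum Games with Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brown–von Neumann–Nash (BNN) dynamics solves zero-sum matrix games without regularization, optimism or averaging. To use it in an extensive-form game, one runs it at every information set with a weight that depends on reach probabilities. We determine which weight works. If the counterfactual update is divided by the cube of the player's own reach probability, then in every finite two-player zero-sum game with perfect recall, from every fully mixed start, NashConv at continuous time $t$ is at most $m/t$, where $m$ is the number of information sets. Up to a constant factor, every other positive $C^1$ weighting by own and opponent reach has a periodic orbit away from equilibrium in some such game with chance moves. The convergence theorem extends to the Smith dynamics and to finite-horizon monotone mean-field games with smooth rewards and population-independent transitions. Finally, a tabular discretization with vanishing exploration and growing batches converges to the exact Nash set under noisy or bandit feedback, at a polynomial rate whose exponent does not depend on the depth of the tree.

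**Keywords:** multi-agent learning; evolutionary dynamics; extensive-form games; last-iterate convergence

## 1 Introduction

Much of multi-agent learning under imperfect information is local: each information set adjusts its own policy from its own action values. For time averages, the counterfactual regret decomposition [25] justifies this design. Guarantees for the current policy usually need a further mechanism, such as a regularizer or a prediction of the next payoff.

Zhang and Stella [24] proposed to avoid these mechanisms by using the BNN dynamics, which is dissipative in zero-sum matrix games. They run it at each information set, weighted by the opponent's reach probability, and state that the matrix-game Lyapunov argument carries over. On a tree, however, a player also interacts with herself. Her later choices change the values of earlier ones, and her earlier choices change the importance of later ones. The zero-sum property does not cancel these effects.

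A small example shows what does cancel them. A player enters with probability $s$, then chooses a winning action with probability $\alpha$, and earns $s\alpha$. Give the second decision the weight $s^{-\gamma}$. The dynamics is $\dot s=(1-s)^2\alpha$, $\dot\alpha=s^{-\gamma}(1-\alpha)^2$. The derivative of the potential
$$\tfrac12(1-s)^2\alpha^2+\tfrac12s^{1-\gamma}(1-\alpha)^2$$
consists of two nonpositive terms and the interaction term $\frac{3-\gamma}{2}\dot s\dot\alpha$. The interaction vanishes at $\gamma=3$. We show that the same cancellation occurs on every tree, and that convergence in all games requires it.

Our contributions, for finite two-player zero-sum games with chance moves and perfect recall, are the following.

1. **Convergence.** With the inverse-cube weight, the continuous-time dynamics has NashConv at most $m/t$ from every fully mixed start (Theorem 1). Nothing is assumed about the equilibria.
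2. **Uniqueness.** Among positive $C^1$ functions of own and opponent reach, only multiples of this weight give convergence in every game from every fully mixed start (Theorem 2).
3. **A composition principle.** One formula transfers a class of dissipative dynamics, including Smith's, from the simplex to trees. It also covers finite-horizon monotone mean-field games with $C^1$ rewards and population-independent transitions (Theorem 3).
4. **Learning without a noise floor.** A tabular algorithm tracks slowly drifting payoffs (Theorem 4). In a fixed game, with vanishing exploration and growing batches, it converges to the Nash set under noisy or bandit feedback (Theorem 5).

### 1.1 Related Work

The BNN dynamics and its potential originate with Brown and von Neumann [1]. Hofbauer and Sandholm [9] proved convergence of BNN, Smith [20] and related dynamics in stable games. Fox and Shamma [5] identified the underlying property, $\delta$-passivity; see also [17]. We take our local potentials from this literature, which works on products of simplices. Our contribution is the rule for composing them along sequential decisions. It plays the role that the decompositions of [3, 25] play for regret.

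Sequence-form versions of the replicator and logit dynamics appear in [6, 7]. Extensive-form fictitious play [8] needs no regularizer, but it computes best responses over the whole tree. Local updates driven by positive advantages were studied in [22], and state-wise evolutionary dynamics for populations in [2]. The closest work is [24]. Its weight is among those excluded by Theorem 2, so its Lemma 3 fails in games with chance moves.

Last-iterate results on trees commonly use regularization [4, 18, 21] or optimism [12, 19]. The recent result of Sullins and Kash [19] for predictive local regret matching assumes a full-reach equilibrium. Liu, Farina and Ozdaglar [13] prove best-iterate convergence of a regularized policy gradient, and Isobe, Abe and Ariu [10] treat monotone mean-field games by a proximal-point method. Under bandit feedback, the regularized method of Fiegel et al. [4] attains $\tilde O(T^{-1/4})$, which is faster than our rate. To our knowledge, ours is the first valid guarantee, in all zero-sum games with perfect recall, for a local rule that uses only current action values and reach, with no regularizer or prediction.

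## 2 Preliminaries

### 2.1 Extensive-form Games

We consider finite two-player zero-sum games with perfect recall, positive chance probabilities and payoffs $u_1=-u_2\in[-1,1]$. The two players together have $m$ information sets $I$ and at most $n$ sequences $Ia$. A profile $\pi$ gives a distribution $\pi_I$ on the actions at each $I$. Unmarked norms are Euclidean.

*Reach probabilities.* Let $r_I$ be the product of the owner's action probabilities on the way to $I$. Let $\rho_I\le1$ be the reach probability of $I$ due to the opponent and chance. The realization plan [23] is $x(Ia)=r_I\pi_I(a)$.

Set $P(Ia,J)=1$ if $Ia$ is the owner's last choice before $J$, and $0$ otherwise. Set $\iota_J=1$ if the owner has no earlier choice, and $0$ otherwise. Then
$$r=\iota+P^\top x.\tag{1}$$

*Counterfactual values.* Let $p=F(x)$ collect the gradient of each player's payoff in her own plan. The map $F$ is affine. Its linear part is skew-symmetric, with entries in $[-1,1]$. Counterfactual action values, values and advantages are defined by
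$$q=p+Pv,\qquad v_I=\pi_I\cdot q_I,\qquad g_I=q_I-v_I\mathbf 1.\tag{2}$$
All entries of $q$ lie in $[-1,1]$.

We measure progress by $\mathrm{NashConv}(x)=\max_{\tilde x}\langle\tilde x-x,F(x)\rangle$, where $\tilde x$ ranges over pairs of realization plans. By compactness, it tends to zero exactly when the distance to the Nash set does. This is what we mean by convergence.

### 2.2 BNN Dynamics

The BNN field is
$$B(\pi_I,q_I)=[g_I]_+-\|[g_I]_+\|_1\,\pi_I .$$
A *weight* is a $C^1$ function $\lambda:(0,1]^2\to(0,\infty)$, which may be unbounded. It defines the dynamics
$$\dot\pi_I=\lambda(r_I,\rho_I)\,B(\pi_I,q_I)\tag{3}$$
on fully mixed profiles. Since $q_I$ already contains the factor $\rho_I$, the dynamics of [24] has $\lambda=1$. Weighting by visitation probability gives $\lambda=r$, and using conditional action values gives $\lambda=1/\rho$.

### 2.3 Noisy Feedback

In discrete time we consider exact values and two weaker feedback models.

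**Assumption 1 (noisy values).** A query of $q$ returns $q+\xi$. Conditionally on the past, each entry of $\xi$ has mean zero and variance at most $\sigma^2$.

**Assumption 2 (bandit feedback).** In each episode, a player observes only her own information sets, her own actions and her terminal payoff.

## 3 BNN Dynamics in Extensive-Form Games

We first isolate the interaction between levels of the tree, and then draw its consequences. All proofs are in the Appendix.

### 3.1 Local Advantages and Reach Weights

The first lemma is the standard performance-difference identity [11, 25].

**Lemma 1.** *Define $v,g$ by (2) from any $\pi$ and $p$. Every pair of realization plans $\tilde x$ satisfies $\langle\tilde x,p\rangle=\langle\iota,v\rangle+\langle\tilde x,g\rangle$. In particular, if $x$ is the plan of $\pi$ and $p=F(x)$, then $\mathrm{NashConv}(x)\le\sum_I\|[g_I]_+\|$.*

The second lemma expresses the zero-sum cancellation in local quantities. We let $\iota$ vary because Section 4 needs this.

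**Lemma 2.** *Given $(\pi,\iota,p)$, define $r,y$ by $r=\iota+P^\top y$ and $y_I=r_I\pi_I$, and define $q,v$ by (2). If $\Delta$ denotes the increment to a second such triple, then*
$$\sum_I\Delta\pi_I\cdot(r_I\Delta q_I-\Delta r_I\,q_I)=\langle\Delta y,\Delta p\rangle-\langle\Delta\iota,\Delta v\rangle .$$
*In particular, along every differentiable path of profiles in a zero-sum game,*
$$\sum_I\dot\pi_I\cdot(r_I\dot q_I-\dot r_Iq_I)=\langle\dot x,\dot p\rangle=0.\tag{4}$$

Write $\Gamma_I=\frac12\|[g_I]_+\|^2$, $S_I=\|[g_I]_+\|_1$ and $\lambda_I=\lambda(r_I,\rho_I)$. Define the energy $E_\lambda=\sum_Ir_I\lambda_I\Gamma_I$.

**Lemma 3 (Energy balance).** *Along (3),*
$$\dot E_\lambda=\sum_I\Gamma_I\Big[(3\lambda_I+r_I\partial_r\lambda_I)\,\dot r_I+r_I\,\partial_\rho\lambda_I\,\dot\rho_I-2r_I\lambda_I^2S_I\Big].$$

The last term is the familiar dissipation. The first two have no fixed sign, and their coefficients vanish identically exactly when $\lambda$ is a multiple of $r^{-3}$.

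### 3.2 Convergence Results

**Theorem 1 (Inverse-cube law).** *In every game of Section 2.1, from every fully mixed profile, the dynamics*
$$\dot\pi_I=r_I^{-3}B(\pi_I,q_I)$$
*has a unique solution for all $t\ge0$. The solution stays fully mixed, and for all $t>0$,*
$$\mathrm{NashConv}(x_t)\le\frac mt,\qquad \|[g_I]_+\|\le\frac{\sqrt m\,r_I}{t}\quad\text{for every }I .$$

The bounds do not depend on the payoffs or the starting profile. The second also controls information sets that the player herself abandons in the limit. The field is unbounded as $r_I\to0$, so the theorem does not by itself bound a number of iterations. Section 4 does.

Lemma 3 leaves open whether another weight could succeed with a different potential. It cannot.

**Theorem 2 (Uniqueness).** *Let $\lambda$ be a weight that is not a constant multiple of $r^{-3}$. Then there is a game as in Section 2.1 in which (3) has a fully mixed periodic orbit with NashConv bounded away from zero. Each player moves at most twice in any play of this game.*

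Thus (3) converges in every game from every fully mixed start if and only if $\lambda=c\,r^{-3}$ with $c>0$. In the proof, one decision modulates the reach of an oscillating matching-pennies component, and the uncancelled term of Lemma 3 replaces the energy lost in each period. We do not claim that the orbit is attracting.

### 3.3 Other Dynamics and Mean-field Games

The summand in (4) equals $(r_I^2\dot\pi_I)\cdot\frac d{dt}(q_I/r_I)$. This suggests giving a normal-form dynamics the payoff $q_I/r_I$ and running it at speed $r_I^{-2}$. BNN is homogeneous of degree one in payoffs, which accounts for the cube.

Let $V(\pi,z)$ be a locally Lipschitz field tangent to the simplex, with $V(\pi,z)(a)\ge-C(z)\pi(a)$ for a locally bounded $C$. For $c>0$, call $V$ *$c$-dissipative* if some $C^1$ function $\psi\ge0$ satisfies
$$\nabla_z\psi=V,\qquad\nabla_\pi\psi\cdot V\le-c\,(2\psi)^{3/2},\qquad\max_az(a)-\pi\cdot z\le\sqrt{2\psi}.$$
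This is a quantitative form of $\delta$-passivity [5].

Equations (1) and (2) also describe a finite mean-field game with finite horizon. There $I$ ranges over the $m$ reachable time–state pairs, $\iota$ is the initial distribution, $P$ is a population-independent transition kernel, $x$ is the occupancy measure and $p=F(x)$ is the reward. NashConv is then the exploitability. We call the game *monotone* if $F$ is $C^1$ and $\langle x-\tilde x,F(x)-F(\tilde x)\rangle\le0$ for all occupancy measures.

**Theorem 3 (Composition).** *Place a $c$-dissipative field $V_I$ at each $I$ of a game of Section 2.1 or of a monotone mean-field game. From every fully mixed profile,*
$$\dot\pi_I=r_I^{-2}\,V_I(\pi_I,q_I/r_I)$$
*has a global solution with $\mathrm{NashConv}(x_t)\le m/(ct)$. BNN is $1$-dissipative, and the Smith field on $k$ actions is $1/(2\sqrt k)$-dissipative.*

## 4 BNN Dynamics under Noisy Feedback

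### 4.1 Discrete Update and Algorithmic Implementation

A discretization must keep the weights under control. A floor $\varepsilon$ on action probabilities only gives $r_I\ge\varepsilon^{\text{depth}}$. We instead put a floor on the realization plan, a device also used in [14]. We leave slack at every information set so that Lemma 2 still applies.

Let $0<\varepsilon\le1/(2n)$. Let $f(Ia)$ be $\varepsilon$ times the number of the owner's sequences that extend $Ia$, including $Ia$ itself. Put
$$\iota^\varepsilon_J=\iota_J+(P^\top f)_J-\sum_bf(Jb).$$
Counting sequences gives $\iota^\varepsilon_J\ge\varepsilon$. In this section, $\pi$ controls only the mass above the floor:
$$r=\iota^\varepsilon+P^\top y,\qquad y_I=r_I\pi_I,\qquad x=f+y.\tag{5}$$
Then $\sum_bx(Jb)=\iota_J+(P^\top x)_J$, so $x$ is a valid realization plan. Moreover, $\varepsilon\le r_I\le1$ at every depth. The values $q,v,g$ are given by (2), using $\pi$ and $p=F(x)$.

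**Algorithm 1 (Inverse-cube BNN).** The players share a constant $K\ge2n$ and a nonincreasing sequence $0<\varepsilon_t\le1/(2n)$. Starting from any $\pi_0$, each player does the following at step $t=0,1,\dots$

1. Compute her part of $r$ and $x_t$ from (5), and play $x_t$.
2. Obtain an estimate $\hat q$ of her values, clipped to $[-1,1]$.
3. At each of her information sets, with $h_t=\varepsilon_t^{11/3}/K$, update
$$\pi_{t+1,I}=\pi_{t,I}+h_t\,r_I^{-3}B(\pi_{t,I},\hat q_I).$$

The update stays in the simplex because $2nh_t\varepsilon_t^{-3}\le1$. Only the current policy and the step count are carried between steps.

### 4.2 Convergence Results

Terminal payoffs may now change between steps, remaining zero-sum and in $[-1,1]$. NashConv refers to the current game. Call step $t$ *accurate* if

- $\|\hat q-q\|_\infty\le\varepsilon_t^{13/3}/K$, and
- from $t$ to $t+1$, the floor $\varepsilon_t$ and each terminal payoff change by at most $\varepsilon_t^6/K^2$.

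Let $w_I=[g_I]_+/r_I$ and $W^2=\sum_I\|w_I\|^2$.

**Lemma 4 (One-step descent).** *There is a universal polynomial $K(n)\ge2n$ such that, for $K\ge K(n)$, every accurate step satisfies*
$$W_{t+1}^2\le W_t^2-\frac{h_t}{2\sqrt n}W_t^3+\frac{h_t\varepsilon_t^3}{2}.$$

From now on $K=K(n)$. The lemma holds at every policy, which gives recovery from arbitrary disturbances.

**Theorem 4 (Tracking).** *Whatever the policy at step $t_0$, if steps $t_0,\dots,t-1$ are accurate and*
$$\sum_{s=t_0}^{t-1}h_s\varepsilon_s\ge2\log\frac1{2n\varepsilon_{t_0}},$$
*then $\mathrm{NashConv}(x_t)\le10n^3\varepsilon_t$.*

With constant $\varepsilon$, the algorithm therefore regains accuracy $10n^3\varepsilon$ within $\lceil2K\varepsilon^{-14/3}\log(1/\varepsilon)\rceil$ accurate steps after an abrupt change. It does not need to detect the change.

**Theorem 5 (Exact convergence).** *Fix a game of Section 2.1 and let $\varepsilon_t=((2n)^5+t/K^2)^{-1/5}$.*

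*(a) With exact values, $\mathrm{NashConv}(x_t)\le10n^3K^{2/5}t^{-1/5}$ for all $t\ge1$.*

*(b) Under Assumption 1, if step $t$ averages $(t+1)^3$ queries, then almost surely the same bound holds for all sufficiently large $t$. The players need not know $\sigma$.*

*(c) Under Assumption 2, fix $\delta\in(0,1)$ and use the importance-weighted batches of Appendix A.9. With probability at least $1-\delta$, for every $T\ge1$, the profile played in episode $T$ satisfies*
$$\mathrm{NashConv}\le\mathrm{poly}(n)\left(\frac{\log(2/\delta)}T\right)^{1/15}.$$

## 5 Conclusion

Local BNN dynamics can solve every finite two-player zero-sum game with perfect recall, and up to scale exactly one smooth reach weighting achieves this. The identity behind the result also composes other dissipative dynamics and survives discretization, noise and slow drift. Our guarantees are tabular and concern the Nash set rather than a single limit point. The discrete rates are slower than those of regularized methods. Improving them and allowing function approximation remain open.

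## Appendix A: Theoretical Proofs

### A.1 Proof of Lemma 1

Let $\tilde r_J=\sum_b\tilde x(Jb)$, so that $\tilde r=\iota+P^\top\tilde x$. Then
$$\langle\tilde x,p\rangle=\langle\tilde x,q\rangle-\langle P^\top\tilde x,v\rangle=\langle\tilde x,g\rangle+\langle\tilde r,v\rangle-\langle\tilde r-\iota,v\rangle .$$
This is the identity. The bound follows from $\langle x,g\rangle=0$ and $\tilde r_I\le1$. ∎

### A.2 Proof of Lemma 2

A superscript $+$ marks the second triple. From $\Delta p=\Delta q-P\Delta v$ and $P^\top\Delta y=\Delta r-\Delta\iota$,
$$\langle\Delta y,\Delta p\rangle-\langle\Delta\iota,\Delta v\rangle=\sum_I(\Delta y_I\cdot\Delta q_I-\Delta r_I\Delta v_I).$$
Substitute
$$\Delta y_I=r_I\Delta\pi_I+\Delta r_I\pi_I^+,\qquad\Delta v_I=\Delta\pi_I\cdot q_I+\pi_I^+\cdot\Delta q_I.\tag{6}$$
The terms containing $\pi_I^+$ cancel, which proves the first claim. For (4), keep $\iota$ fixed, divide by $(\Delta t)^2$ and let $\Delta t\to0$. Skew-symmetry gives $\langle\dot x,\dot p\rangle=0$. ∎

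### A.3 Proof of Lemma 3

Drop the index $I$. We have $B\cdot q=[g]_+\cdot g=2\Gamma$, so $\dot\pi\cdot q=2\lambda\Gamma$. Hence
$$\dot\Gamma=[g]_+\cdot\big(\dot q-(\pi\cdot\dot q+\dot\pi\cdot q)\mathbf 1\big)=B\cdot\dot q-2\lambda S\Gamma .$$
Multiply by $r\lambda$ and sum over information sets. By (4),
$$\sum r\lambda B\cdot\dot q=\sum r\dot\pi\cdot\dot q=\sum\dot r\,\dot\pi\cdot q=\sum2\lambda\dot r\,\Gamma .$$
Adding $\sum\Gamma\frac d{dt}(r\lambda)=\sum\Gamma[(\lambda+r\partial_r\lambda)\dot r+r\partial_\rho\lambda\,\dot\rho]$ gives the claim. ∎

### A.4 Proof of Theorem 1

The field is locally Lipschitz on fully mixed profiles, and $\dot\pi_I(a)\ge-2nr_I^{-3}\pi_I(a)$. On a bounded time interval, a positive lower bound on $r_I$ therefore gives one on $\pi_I(a)$, and hence on the reach of the next information sets. By induction on depth, the solution is global and fully mixed.

Let $w_I=[g_I]_+/r_I$ and $W^2=\sum_I\|w_I\|^2=2E_\lambda$. Lemma 3, the bound $r_I\le1$ and the power-mean inequality give
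$$\frac d{dt}\frac{W^2}2=-\sum_I\frac{\|w_I\|_1\|w_I\|^2}{r_I^2}\le-\sum_I\|w_I\|^3\le-\frac{W^3}{\sqrt m}.$$
While $W>0$, the quantity $1/W$ grows at rate at least $1/\sqrt m$. Thus $W\le\sqrt m/t$, which gives the local bound. By Lemma 1, $\mathrm{NashConv}\le\sqrt m\,W\le m/t$. ∎

### A.5 Proof of Theorem 2

It suffices to find a nonconstant, fully mixed periodic orbit. Indeed, a fully mixed equilibrium has $g=0$ and is a rest point, so the compact orbit contains no equilibrium. Scaling payoffs only rescales time, so we ignore their normalization.

We use the Poincaré–Miranda theorem [15]: a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each component is positive on one of the two corresponding opposite faces and negative on the other.

**Step 1. Binary decisions.** Suppose that the first of two actions has probability $\mu$, and that its counterfactual value exceeds the other's by $z$. Then $\dot\mu=\lambda\varphi_\mu(z)$, $\Gamma=\gamma_\mu(z)$ and $2S\Gamma=d_\mu(z)$, where
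$$\varphi_\mu(z)=(1-\mu)^2[z]_+-\mu^2[-z]_+,\qquad\gamma_\mu(z)=\tfrac12z\varphi_\mu(z),$$
$$d_\mu(z)=(1-\mu)^3[z]_+^3+\mu^3[-z]_+^3 .$$

**Step 2. A limiting oscillator.** Fix $\ell_1,\ell_2>0$ and distinct $a,s_0\in(0,1)$. Consider
$$\dot X=\ell_1\varphi_a(Y),\qquad\dot Y=-\ell_2X,\qquad(X,Y)(0)=(-1,0).\tag{7}$$
Put $\omega=\sqrt{\ell_1\ell_2}$ and $L=\ell_2/\omega$. The solution is $X=-\cos\theta$, with

- $\dot\theta=(1-a)\omega$ and $Y=L\sin\theta/(1-a)$ for $\theta\in(0,\pi)$;
- $\dot\theta=a\omega$ and $Y=L\sin\theta/a$ for $\theta\in(\pi,2\pi)$.

It is periodic, with some period $T$, and $\gamma_a(Y)=\frac12L^2(1-X^2)$. Define
$$\Phi_0(c)=\int_0^T\varphi_{s_0}(Y+c)\,dt,\qquad\Phi_1(c)=\int_0^T\gamma_a(Y)\varphi_{s_0}(Y+c)\,dt .$$
The function $\Phi_0$ is continuous and strictly increasing, with a unique zero $c^*$. We claim that
$$\operatorname{sign}\Phi_1(c^*)=\operatorname{sign}(a-s_0).\tag{8}$$

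Fold the two half-periods together. With $z=L\sin\theta$,
$$\Phi_0(c)=\frac1\omega\int_0^\pi H_c(z)\,d\theta,\qquad\Phi_1(c)=\frac1{2\omega}\int_0^\pi z^2H_c(z)\,d\theta,$$
where
$$H_c(z)=\frac{\varphi_{s_0}(c+z/(1-a))}{1-a}+\frac{\varphi_{s_0}(c-z/a)}{a}.$$
For $z>0$, the value $H_0(z)=z\big[(1-s_0)^2/(1-a)^2-s_0^2/a^2\big]$ has the sign of $a-s_0$.

If $a>s_0$, then $c^*<0$. The function $H_{c^*}$ is negative on $[0,(1-a)|c^*|]$ and affine beyond. Since $\Phi_0(c^*)=0$, it changes sign exactly once, from negative to positive, at some $z_0\in(0,L)$. Therefore
$$2\omega\,\Phi_1(c^*)=\int_0^\pi(z^2-z_0^2)H_{c^*}(z)\,d\theta>0 .$$
If $a<s_0$, then $c^*>0$, and $H_{c^*}$ is positive on $[0,ac^*]$ and affine beyond. The same argument gives $\Phi_1(c^*)<0$. This proves (8).

**Step 3. Weights independent of $\rho$.** Normalize $\lambda(1)=1$. Since $r^3\lambda(r)$ is not constant, there is $s_0\in(0,1)$ with $\kappa=3\lambda(s_0)+s_0\lambda'(s_0)\ne0$.

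The game has an integer parameter $N$ and real parameters $c$ and $k>0$. Put $\eta=N^{-2}$.

- Player 1 enters, with probability $s$, or stays out.
- Chance draws $j\in\{1,\dots,N\}$ uniformly and shows it to both players.
- If she entered, player 1 chooses a bit, equal to 1 with probability $a+\alpha_j$.
- Player 2 sees only $j$ and chooses a bit, equal to 1 with probability $\frac12+\beta_j$.

The expected payoff is
$$u_1=\frac1N\sum_j\Big[s\alpha_j\beta_j+\frac kN\big((s-s_0)\beta_j+\eta cs\big)\Big].$$
Terminal payoffs are obtained from the bracket by replacing each action probability with its indicator.

Consider symmetric solutions $\alpha_j=\alpha$, $\beta_j=\beta$. After speeding up time by the factor $N$, they satisfy
$$\dot s=\varphi_s(D_1),\qquad\dot\alpha=\lambda(s)\varphi_{a+\alpha}(\beta),\qquad\dot\beta=\varphi_{1/2+\beta}(-D_2),$$
where $D_1=k(\beta+\eta c)+N\alpha\beta$ and $D_2=s\alpha+k(s-s_0)/N$. The energy $E=NE_\lambda$ is
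$$E=\gamma_s(D_1)/N+s\lambda(s)\gamma_{a+\alpha}(\beta)+\gamma_{1/2+\beta}(-D_2).$$
By Lemma 3,
$$\dot E=(3\lambda+s\lambda')\,\dot s\,\gamma_{a+\alpha}(\beta)-s\lambda^2d_{a+\alpha}(\beta)-d_{1/2+\beta}(-D_2)-d_s(D_1)/N.\tag{9}$$

Start at $(\alpha,\beta,s)=(-\eta,0,s_0)$, and use the coordinates $(X,Y,Z)=(\alpha,\beta,s-s_0)/\eta$. As $N\to\infty$, the vector field converges locally uniformly to the Lipschitz system consisting of (7), with $\ell_1=\lambda(s_0)$ and $\ell_2=s_0/4$, and
$$\dot Z=k\varphi_{s_0}(Y+c).$$
By Gronwall's inequality, solutions and their time derivatives converge uniformly on $[0,T+1]$, uniformly for $(c,k)$ in compact sets.

The limit has $Y(T)=0$ and $\dot Y(T)>0$. So for large $N$, $\beta$ has a unique zero $T_N$ near $T$. It depends continuously on $(c,k)$ and tends to $T$. Using (9), we obtain the uniform limits
$$\frac{s(T_N)-s_0}{\eta}\to k\Phi_0(c),\qquad\frac{E(T_N)-E(0)}{\eta^3}\to kG(c)-D_0.\tag{10}$$
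Here $G=\kappa\Phi_1$, and
$$D_0=\int_0^T\big[s_0\lambda(s_0)^2d_a(Y)+d_{1/2}(-s_0X)\big]\,dt>0$$
does not depend on $(c,k)$.

By (8), we can choose $a$ so that $G(c^*)>0$. Choose $c_-<c^*<c_+$ with $G>0$ on $[c_-,c_+]$. Then choose $0<k_-<k_+$ with $k_-G<D_0<k_+G$ on that interval. For large $N$, Poincaré–Miranda gives $(c,k)\in[c_-,c_+]\times[k_-,k_+]$ with $s(T_N)=s_0$ and $E(T_N)=E(0)$.

On the set $\{\beta=0,\ s=s_0\}$, the energy is a constant plus $s_0^2\alpha^2/8$. Since $\alpha(T_N)<0$, we conclude that $\alpha(T_N)=-\eta$. The orbit is periodic, nonconstant and fully mixed.

**Step 4. Weights depending on $\rho$.** Now $\partial_\rho\lambda(r_0,\rho_0)\ne0$ at some $(r_0,\rho_0)\in(0,1)^2$. Let $b=\rho_0/2$, and define $s_0\in(0,1)$ by $b+(1-b)s_0=\rho_0$. Consider the following game.

- Player 2 secretly enters, with probability $r$, or stays out.
- Player 1 privately sees a coin that shows heads with probability $b$.
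- On heads, player 1 chooses a bit, equal to 1 with probability $a+\alpha$. On tails, she chooses among $N$ copies of Continue and $N$ copies of Stop. The total probability of Continue is $s$.
- If player 2 entered and Stop was not chosen, player 2 chooses a bit with no further information. It equals 1 with probability $\frac12+\beta$.

The last information set has own reach $r$ and opponent reach $\rho=b+(1-b)s$. The other three have constant weights $\ell_\alpha=\lambda(1,b)$, $\ell_s=\lambda(1,1-b)$ and $\ell_r=\lambda(1,1)$.

With $\eta=N^{-2}$, $D=\alpha+k(s-s_0)/N$ and a third parameter $e$, let
$$u_1=r\beta D+\frac kNr_0\eta cs-\eta^2er .$$
This payoff is realizable. The part $r\beta(\alpha-ks_0/N)$ is paid on heads. The terms proportional to $s$ are paid after Continue. Each of these is divided by its chance probability. The last term is paid after entry.

Solutions that treat the copies symmetrically satisfy
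$$\dot\alpha=\ell_\alpha\varphi_{a+\alpha}(r\beta),\qquad\dot\beta=\lambda(r,\rho)\varphi_{1/2+\beta}(-D),$$
$$\dot s=\ell_sk\varphi_s(r\beta+r_0\eta c),\qquad\dot r=\ell_r\varphi_r(\eta^2e-\beta D).$$
Start at $(\alpha,\beta,s,r)=(-\eta,0,s_0,r_0)$. Rescale as in Step 3, and put $R=(r-r_0)/\eta^2$. The limit consists of (7), with $\ell_1=\ell_\alpha r_0$ and $\ell_2=\lambda(r_0,\rho_0)/4$, and
$$\dot Z=\ell_sr_0k\,\varphi_{s_0}(Y+c),\qquad\dot R=\ell_r\varphi_{r_0}(e-XY).$$

Define $T_N$ as before and apply Lemma 3 to $E=E_\lambda$. The term containing $\dot r$ is $O(\eta^4)$. The dissipation is $O(\eta^3/N)$ at the Continue/Stop decision and $O(\eta^6)$ at the entry decision. The two bit decisions contribute a limiting dissipation $D_0>0$ that is independent of $(c,k,e)$. Hence (10) holds, with the first limit multiplied by $\ell_sr_0$, and with
$$G(c)=\kappa'\int_0^TX^2\varphi_{s_0}(Y+c)\,dt=\kappa'\Big(\Phi_0(c)-\frac2{L^2}\Phi_1(c)\Big),$$
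where $\kappa'=r_0^2(1-b)\ell_s\,\partial_\rho\lambda(r_0,\rho_0)/8\ne0$.

By (8), we can again choose $a$ with $G(c^*)>0$. Choose $c_\pm$ and $k_\pm$ as before, and $e_0>\max|XY|$. The limit of $R(T_N)$ is positive at $e=e_0$ and negative at $e=-e_0$. For large $N$, Poincaré–Miranda in $(c,k,e)$ gives parameters for which $s$, $E$ and $r$ all return to their initial values at $T_N$.

On $\{\beta=0,\ s=s_0,\ r=r_0\}$, the energy is a constant plus $r_0\lambda(r_0,\rho_0)\alpha^2/8$. So $\alpha$ returns as well, and the orbit is periodic. ∎

### A.6 Proof of Theorem 3

Global existence follows by induction on depth, or on the time index, as in A.4. The identities of Lemmas 1 and 2 use only (1) and (2). They therefore hold in mean-field games, where monotonicity gives $\langle\dot x,\dot p\rangle\le0$. The bound of Lemma 1 also holds there.

Evaluate $\psi_I$ at $(\pi_I,q_I/r_I)$. Since $\nabla_z\psi_I=r_I^2\dot\pi_I$, Lemma 2 yields
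$$\frac d{dt}\sum_I\psi_I=\langle\dot x,\dot p\rangle+\sum_Ir_I^{-2}\nabla_\pi\psi_I\cdot V_I\le-c\sum_I(2\psi_I)^{3/2}.$$
As in A.4, $W=(2\sum_I\psi_I)^{1/2}$ is at most $\sqrt m/(ct)$. By the identity of Lemma 1,
$$\mathrm{NashConv}\le\sum_I\max_ag_I(a)\le\sum_Ir_I\sqrt{2\psi_I}\le\sqrt m\,W .$$

It remains to check the two examples, using the classical potentials [9, 20]. For BNN, take $\psi=\frac12\|[z-(\pi\cdot z)\mathbf 1]_+\|^2$. Then $\nabla_z\psi=B$ and $\nabla_\pi\psi\cdot B=-2S\psi$, where the total positive excess $S$ is at least $\sqrt{2\psi}$. The third condition is immediate.

The Smith field is
$$V(a)=\sum_b\pi(b)[z_a-z_b]_+-\pi(a)\sum_b[z_b-z_a]_+.$$
Take $\psi=\sum_a\pi(a)\psi_a$ with $\psi_a=\frac12\sum_b[z_b-z_a]_+^2$. Then $\nabla_z\psi=V$, and
$$-\nabla_\pi\psi\cdot V=\sum_{a,b}\pi(a)[z_b-z_a]_+(\psi_a-\psi_b).$$
Every summand is nonnegative. Keep only those where $b$ is a fixed best action. For this action, $\psi_b=0$ and $\sqrt{2\psi_a/k}\le z_b-z_a\le\sqrt{2\psi_a}$. Jensen's inequality now gives both $-\nabla_\pi\psi\cdot V\ge(2\psi)^{3/2}/(2\sqrt k)$ and $z_b-\pi\cdot z\le\sqrt{2\psi}$. ∎

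### A.7 Proof of Lemma 4

Here $\lesssim$ and $O(\cdot)$ hide universal polynomial factors in $n$, independent of $K$ and $\varepsilon$. A superscript $+$ denotes step $t+1$. We omit $t$, and usually $I$. Define
$$\mathcal D=\sum_I\frac{\|w_I\|^3}{r_I^2},\qquad H=\varepsilon^3+\mathcal D,\qquad L=(H/\varepsilon)^{1/3},$$
$$\Xi=\frac{h(L+H^{2/3})}\varepsilon,\qquad\nu=\frac{\varepsilon^{10/3}}K,\qquad\omega_I=\|w_I\|+\nu .$$

**Step 1. Scales.** Since $\|w\|\lesssim1/\varepsilon$, we have $\varepsilon^3\le H\lesssim\varepsilon^{-5}$ and $\varepsilon^{2/3}\le L\lesssim\varepsilon^{-2}$. Also
$$\Xi^2\le2h^2H\big(H^{-1/3}\varepsilon^{-8/3}+H^{1/3}\varepsilon^{-2}\big)\lesssim h^2H\varepsilon^{-11/3},$$
$$\Xi=hH\big(H^{-2/3}\varepsilon^{-4/3}+H^{-1/3}\varepsilon^{-1}\big)\le2hH\varepsilon^{-10/3}.$$
Consequently,
$$\Xi^2+\nu\Xi\lesssim hH/K.\tag{11}$$
Moreover $\omega^3/r^2\lesssim H$, so $\omega/r\lesssim L$ and $\omega^2/r\lesssim H^{2/3}$.

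**Step 2. Estimation error.** Define $\hat g$ and $\hat w$ from $\hat q$. Put $V=w-\|w\|_1\pi$ and $\hat V=\hat w-\|\hat w\|_1\pi$, so that $\Delta\pi=h\hat V/r^2$. Accuracy gives $\|\hat g-g\|_\infty\le2r\nu$. Hence $\|\hat V-V\|\lesssim\nu$ and $\|\Delta\pi\|\lesssim h\omega/r^2$.

Wherever $\hat w(a)\ne w(a)$, one of $g(a)$ and $\hat g(a)$ is positive, so $|g(a)|\le2r\omega$. Therefore
$$V\cdot q=r\|w\|^2,\qquad|(\hat V-V)\cdot q|=|(\hat w-w)\cdot g|\lesssim r\nu\omega.\tag{12}$$
In particular,
$$\Delta\pi\cdot q=\frac hr\big(\|w\|^2+O(\nu\omega)\big),\qquad|\Delta\pi\cdot q|\lesssim hH^{2/3}.\tag{13}$$

**Step 3. Increments.** The changes in $\varepsilon$ and in the payoffs are at most $\varepsilon^6/K^2\le hL$. Unroll the first identity of (6) along the path to an information set. Each ancestor occurs once, with coefficient at most one. This gives $|\Delta r|,\|\Delta x\|\lesssim hL$, and then $\|\Delta p\|\lesssim hL$.

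Unroll the second identity of (6) over descendants in the same way, using (13). This gives $\|\Delta q\|,|\Delta v|,\|\Delta g\|\lesssim\varepsilon\Xi$.

Since $|\Delta r|/r\lesssim hL/\varepsilon\lesssim1/K$, a large enough polynomial $K(n)$ ensures $r/2\le r^+\le2r$. Using $hL^2\le\Xi$, we obtain
$$\frac{\|\Delta q\|}r,\quad\frac{\|\Delta g\|}r,\quad\frac{\omega|\Delta r|}r,\quad\frac{h\omega^2}{r^2}\ \lesssim\ \Xi.\tag{14}$$

**Step 4. Local expansion.** Coordinatewise, $[g+\Delta g]_+\le|[g]_++\Delta g|$. Thus $\|w^+\|\le\|w+\zeta\|$, where $\zeta=(\Delta g-\Delta r\,w)/r^+$. By (14), $\|\zeta\|\lesssim\Xi$, so
$$\tfrac12\|w^+\|^2-\tfrac12\|w\|^2\le w\cdot\zeta+O(\Xi^2).$$
Put $\chi=\Delta q-(\Delta r/r)q$. From $\Delta g=\Delta q-(\pi\cdot\Delta q+\Delta\pi\cdot q+\Delta\pi\cdot\Delta q)\mathbf 1$ and (12),
$$w\cdot\zeta=\frac{V\cdot\chi}{r^+}-\frac{\|w\|_1\,\Delta\pi\cdot q}{r^+}-\frac{\|w\|_1\,\Delta\pi\cdot\Delta q}{r^+}.$$

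By (14), the third term is $O(\Xi^2)$. By (13) and (14), the second term, including its sign, is at most $-h\|w\|^3/(2r^2)+O(\nu\Xi)$. For the first term, (12) and (14) give
$$\Big|\frac{V\cdot\chi}{r^+}-\frac{V\cdot\chi}r\Big|\lesssim\frac{\omega|\Delta r|}r\Big(\frac{\|\Delta q\|}r+\frac{\omega|\Delta r|}r\Big)\lesssim\Xi^2,$$
$$\frac{|(V-\hat V)\cdot\chi|}r\lesssim\nu\Big(\frac{\|\Delta q\|}r+\frac{\omega|\Delta r|}r\Big)\lesssim\nu\Xi .$$
Up to these errors, the first term equals $\hat V\cdot\chi/r=h^{-1}\Delta\pi\cdot(r\Delta q-\Delta r\,q)$.

**Step 5. Cancellation.** By Lemma 2, the sum of this last expression over information sets is
$$h^{-1}\big(\langle\Delta x,\Delta p\rangle-\langle\Delta f,\Delta p\rangle-\langle\Delta\iota^\varepsilon,\Delta v\rangle\big).$$
Skew-symmetry gives $\langle\Delta x,\Delta p\rangle=\langle\Delta x,F^+(x)-F(x)\rangle$. Each of the three products is therefore $O(\varepsilon^6K^{-2}\cdot\varepsilon\Xi)$, and the whole expression is $O(\nu\Xi)$.

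Summing Step 4 over information sets and using (11),
$$\tfrac12(W^+)^2-\tfrac12W^2\le-\tfrac h2\mathcal D+O(hH/K).$$
Choose the polynomial $K(n)$ so that the last term is at most $hH/4$. Then $(W^+)^2\le W^2-h\mathcal D/2+h\varepsilon^3/2$. Finally, $\mathcal D\ge W^3/\sqrt n$. ∎

### A.8 Proof of Theorem 4

Let $C=8n^{5/2}$ and $M_t=\max\{C,W_t/\varepsilon_t\}$. Since $W_t\le2\sqrt n/\varepsilon_t$ and $2n\varepsilon_t\le1$, we always have
$$M_t\le2\sqrt n\,\varepsilon_t^{-2}=C(2n\varepsilon_t)^{-2}.$$
The right side of Lemma 4 is increasing in $W_t$ on $[0,2\sqrt n/\varepsilon_t]$, so we may replace $W_t$ by $M_t\varepsilon_t$. As $M_t/(2\sqrt n)\ge4$, an accurate step gives
$$W_{t+1}^2\le M_t^2\varepsilon_t^2(1-3h_t\varepsilon_t).$$
Accuracy also gives $\varepsilon_{t+1}^2\ge\varepsilon_t^2(1-h_t\varepsilon_t)$. Hence
$$M_{t+1}\le\max\{C,M_te^{-h_t\varepsilon_t}\}.$$
Iterating from $t_0$ and using the hypothesis yields $M_t=C$.

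By Lemma 1 and $\langle y,g\rangle=0$,
$$\mathrm{NashConv}(x_t)=\max_{\tilde x}\langle\tilde x,g\rangle-\langle f,g\rangle\le\sqrt n\,W_t+2n^2\varepsilon_t\le10n^3\varepsilon_t.\qquad∎$$

### A.9 Proof of Theorem 5

The schedule satisfies $\varepsilon_0=1/(2n)$, $\varepsilon_t-\varepsilon_{t+1}\le\varepsilon_t^6/K^2$ and $\varepsilon_t\le K^{2/5}t^{-1/5}$. Also $\sum_th_t\varepsilon_t=\infty$, because its terms are of order $t^{-14/15}$.

(a) Every step is accurate. Apply Theorem 4 with $t_0=0$.

(b) Clipping does not increase the error. By Chebyshev's inequality, step $t$ is inaccurate with probability at most
$$n\sigma^2K^2\varepsilon_t^{-26/3}(t+1)^{-3}=O(t^{-19/15}).$$
By Borel–Cantelli, almost surely every step from some $t_0$ on is accurate. Theorem 4 then applies for all large $t$.

(c) At step $t$, play $x_t$ for
$$b_t=\Big\lceil4n^2K^2\varepsilon_t^{-29/3}\log\frac{4n(t+1)^2}\delta\Big\rceil$$
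independent episodes. In each episode, player $i$ estimates $p(Ia)$ by
$$\frac{u_i\,\mathbf 1\{Ia\text{ was her last choice}\}}{x_t(Ia)} .$$
This estimate is unbiased. Since $x_t(Ia)\ge\varepsilon_t$, its absolute value and its second moment are at most $1/\varepsilon_t$. Let $\hat p$ be the batch average. Compute $\hat q$ from $\hat p$ by (2) and then clip, so that $\|\hat q-q\|_\infty\le n\|\hat p-p\|_\infty$.

For $0<z\le1$, Bernstein's inequality [16] bounds the conditional probability that $|\hat p(Ia)-p(Ia)|>z$ by $2\exp(-b_t\varepsilon_tz^2/4)$. Take $z=\varepsilon_t^{13/3}/(nK)$ and sum over sequences. Step $t$ is then inaccurate with probability at most $\delta/(2(t+1)^2)$. So with probability at least $1-\delta$ all steps are accurate, and $\mathrm{NashConv}(x_t)\le10n^3\varepsilon_t$ for every $t$.

Suppose that episode $T$ belongs to step $t$. Since $t+1\le K^2\varepsilon_t^{-5}$,
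$$T\le(t+1)b_t\le\mathrm{poly}(n)\,\varepsilon_t^{-44/3}\log\frac2{\delta\varepsilon_t}\le\mathrm{poly}(n)\,\varepsilon_t^{-15}\log\frac2\delta .$$
Solving for $\varepsilon_t$ gives the claim. ∎
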